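Claude

*Autonomous unpublished manuscript*

*Research Article*

# The Price of Smoothing in Interval Neural Networks

A smoothing interval neural network replaces the absolute value of each weight by a smooth function on $(-\mu,\mu)$. We ask how much approximation power this costs: how well can a smoothing network of arbitrary width reproduce an ordinary interval network of the same depth and of output radius at most one? We answer this for the logistic activation, every depth, and every number $N$ of inputs. With one hidden layer, the worst-case error has exact order $\mu^{1/2+1/(2N)}$. With two hidden layers and one input, it has order $\mu$. With two hidden layers and $N\ge2$, the worst-case uniform error equals that of a constant, however small $\mu$ is, while the root-mean-square error has exact order $\mu^{1/2}$. With three or more hidden layers, nothing is lost.

## 1. Introduction

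Feedforward networks can process uncertain data by propagating intervals through their layers [1, 2]. The same computation is used to certify robustness [3]. It involves the absolute values of the weights, so the training error is not differentiable. In [4], Yang and Wu replaced $|w|$ by a smooth function $\varphi(w)$ for $|w|<\mu$ and proved a convergence theorem for gradient training of the resulting smoothing interval neural network (SINN).

Since $\varphi(w)-|w|=O(\mu)$, one might expect smoothing to cost $O(\mu)$ in accuracy. This holds for each fixed network, but the constant grows with the number of neurons. On the other hand, the smoothing network may use different weights and more neurons. We determine the loss that remains after this freedom is fully used. To our knowledge, the question has not been studied before.

For networks without smoothing, it was shown in [5, 6] that deep networks approximate the range of any continuous function over all boxes. Limitations of one hidden layer were found in [7]. Related constructions for monotone networks appear in [8–10]. Our deep construction uses the AND–OR pattern of [6, 9] and, like [10], the saturation of the activation. The additional difficulty is that a zero weight still transmits radius in an SINN, so neurons cannot be disconnected.

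For ordinary shallow networks with $n$ neurons, the rate $n^{-1/2-1/(2N)}$ is due to Makovoz [11]. It was obtained in the uniform norm in [12] from a theorem of Matoušek [13], and Siegel and Xu [14] proved that the exponent is optimal. Our result for one hidden layer uses the discrepancy method of [12] and almost orthogonal test functions like those in [14]. Its lower bound is sharp up to a constant factor and allows any number of neurons. Our main result, the lower bound for two hidden layers, rests on a different construction, which nests large minimal obstructions to interpolation.

Sections 2 and 3 fix the notation. Section 4 defines the price of smoothing, Section 5 states the theorem, and Section 6 works out an example. All proofs are in the appendix.

## 2. Interval Arithmetic

We write $A=[a^L,a^U]=\langle a^C,a^R\rangle$, where $a^C$ is the midpoint and $a^R$ the radius. Sums, real multiples, and images under increasing functions are taken as sets. A superscript $*$ stands for either $L$ or $U$. We use the distance

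$$\rho(A,B)=\max_*|a^*-b^*|=|a^C-b^C|+|a^R-b^R|. \tag{2.1}$$

The loss $\beta(a^C-b^C)^2+(1-\beta)(a^R-b^R)^2$ of [2, 4] lies between $\beta(1-\beta)\rho^2$ and $\rho^2$.

Let $K=[-1,1]^N$, and let $\mathcal B$ be the set of boxes $X\subset K$, including points. An interval-valued map $F$ on $\mathcal B$ is *admissible* if it is continuous, maps points to points, and satisfies $F(X)\subset F(Y)$ for $X\subset Y$. We write $F^L,F^U,F^C,F^R$ for its components.

## 3. Interval Neural Network

A neuron with real weights $w_i$, real bias $b$, and interval inputs $X_i$ forms

$$S=\Big\langle b+\sum_i w_ix_i^C,\ \sum_i|w_i|x_i^R\Big\rangle. \tag{3.1}$$

A hidden neuron returns $H=f(S)$, and the single output neuron returns $S$. Let $\mathcal N_\ell$ be the set of maps computed by fully connected networks with $\ell$ hidden layers of arbitrary widths. Layers may be empty, so real constants are included. For $\ell=1$ this is the network of [4], with biases as in [2].

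## 4. Smoothing Interval Neural Network

### *4.1. Network Structure*

Following [4], put

$$\varphi(x)=\begin{cases}-\dfrac{x^4}{8\mu^3}+\dfrac{3x^2}{4\mu}+\dfrac{3\mu}{8},&|x|<\mu,\\[2mm] |x|,&|x|\ge\mu.\end{cases} \tag{4.1}$$

With $\kappa=3\mu/8$, we have $\max\{|x|,\kappa\}\le\varphi(x)\le|x|+\kappa$. Replacing $|w_i|$ by $\varphi(w_i)$ in every neuron gives the class $\mathcal N_\ell^\mu$.

For given inputs of a neuron, smoothing moves each endpoint of $S$ by at most $\kappa\sum_i x_i^R$. It has no effect if all $|w_i|\ge\mu$. The smoothed upper endpoint is

$$s^U=b+\sum_i\Big(\frac{\varphi(w_i)+w_i}{2}\,x_i^U-\frac{\varphi(w_i)-w_i}{2}\,x_i^L\Big), \tag{4.2}$$

and interchanging $L$ and $U$ gives $s^L$. Hence all networks, smoothed or not, are admissible.

### *4.2. The Price of Smoothing*

For a Borel probability measure $P$ on $\mathcal B$, let

$$\|F-G\|_\infty=\sup_{X\in\mathcal B}\rho(F(X),G(X)),\qquad \|F-G\|_P^2=\int\rho(F(X),G(X))^2\,dP.$$

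If $P$ is the empirical measure of $J$ training inputs labelled by $F$, then $\|F-G\|_P^2$ is comparable to $E/J$, where $E$ is the error function of [4]. The uniform and mean-square *prices of smoothing* are

$$\Pi_\infty=\sup_F\ \inf_{G\in\mathcal N^\mu_\ell}\|F-G\|_\infty,\qquad \Pi_2=\sup_{F,P}\ \inf_{G\in\mathcal N^\mu_\ell}\|F-G\|_P, \tag{4.3}$$

where $F$ ranges over the maps in $\mathcal N_\ell$ with $F^R(K)\le1$. The constant $G=F^C(K)$ shows that $\Pi_2\le\Pi_\infty\le1$.

## 5. Approximation Theorem for SINN

We make two assumptions.

$(A1)$ The activation is $f(t)=1/(1+e^{-t})$.

$(A2)$ The smoothing function is (4.1), with $0<\mu\le1$.

Below, $c$ and $C$ denote positive constants depending only on $N$, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 5.1.** *Under $(A1)$ and $(A2)$, the following statements hold.*

(a) *If $\ell=1$, then $\Pi_\infty\asymp\Pi_2\asymp\mu^{(N+1)/(2N)}$.*

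(b) *If $\ell=2$ and $N=1$, then $\Pi_\infty\asymp\Pi_2\asymp\mu$.*

(c) *If $\ell=2$ and $N\ge2$, then $\Pi_\infty=1$ and $\Pi_2\asymp\mu^{1/2}$.*

(d) *If $\ell\ge3$, then $\Pi_\infty=\Pi_2=0$. In fact, the uniform closure of $\mathcal N_\ell^\mu$ is the set of all admissible maps.*

The targets in the lower bounds depend on $\mu$, as they must. The lower bounds hold for every training algorithm and every width. The upper bounds use large weights and make no assertion about training.

## 6. Numerical Example

The following example can be checked by hand. Take $N=\ell=1$, the value $\mu=0.5$ used in [4], and the single neuron $F(X)=f(100X)/16$. Then $F^R(K)<1/32$. Suppose that $G\in\mathcal N_1^\mu$ satisfies $\|F-G\|_\infty\le1/96$, so that $G^R(K)<1/24$.

A hidden neuron with $S(K)\supset[-1,1]$ would contribute at least $\kappa(f(1)-f(-1))/2>1/24$ to this radius, so $G$ has no such neuron. By (A.5) below, the restriction of $G$ to points has slope at most $8G^R(K)<1/3$ on $[-1/2,1/2]$. Between $-0.03$ and $0.03$, it therefore rises by less than $0.02$, while $F$ rises by more than $0.056$. The difference exceeds $2/96$, a contradiction.

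Thus no width brings the error below one third of the output radius of this neuron.

## Appendix

We establish nine lemmas and then deduce Theorem 5.1. Put $\alpha=(N+1)/(2N)$, and let $|\cdot|$ be the Euclidean norm. The logistic function satisfies $|f''|\le f'$, $f(1)-f(-1)>4/9$, and

$$f'(s)\le2f'(t)\quad\text{if } s\le t\le1\ \text{ or }\ s\ge t\ge-1. \tag{A.1}$$

Since $f(-t)=1-f(t)$, reversing the signs of a neuron's weights and bias turns $H$ into $1-H$. We call this *reflection*.

For the $m$th neuron of the last hidden layer, let $w_{0m}$ be its output weight and put $\omega_m=2h_m^R(K)$. Call it *active* if $S_m(K)\supset[-1,1]$.

**Lemma A.1.** *If $G\in\mathcal N_\ell^\mu$ and $G^R(K)\le2$, then $\sum_m|w_{0m}|\omega_m\le4$, and at most $24/\mu$ neurons are active.*

*Proof.* We have $\sum_m\varphi(w_{0m})\omega_m=2G^R(K)\le4$. Each active neuron contributes at least $4\kappa/9=\mu/6$. □

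In all lower bounds for $\Pi_2$, the measure $P$ gives mass $1/2$ to the box $K$, and we may assume that $\Delta:=\|F-G\|_P\le1/2$. Then

$$G^R(K)\le1+2\Delta\le2. \tag{A.2}$$

For the upper bounds, let $F\in\mathcal N_\ell$ and make all $w_{0m}\ge0$ by reflection. Then

$$F^*(X)=F^L(K)+\mathfrak m\{(m,t):s_m^*(X)>t\}, \tag{A.3}$$

where the measure $\mathfrak m$ has density $w_{0m}f'(t)$ on $\{m\}\times S_m(K)$. Its total mass is $2F^R(K)$.

**Lemma A.2.** (i) *Let $F\in\mathcal N_1$, $F^R(K)\le1$, and $0<\varepsilon\le1$. There are first-layer smoothing neurons $H_m$, numbers $a_m\ge\varepsilon$, and a real $b$ such that $\|F-(b+\sum a_mH_m)\|_\infty\le C\varepsilon^\alpha$. The sum is formed in ordinary interval arithmetic.*

(ii) *Let $S_1,\dots,S_n\in\mathcal N_1$ and $\delta>0$. There are two smoothing hidden layers with outputs $H_1,\dots,H_n$ such that $|h_j^*(X)-\mathbf 1[S_j^*(X)>0]|\le\delta$ whenever $|S_j^*(X)|\ge\delta$.*

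*Proof.* Matoušek's theorem [13] states that any $n$ points of $\mathbb R^N$ can be given signs $\pm1$ whose sum over each half-space has absolute value at most $Cn^{1-\alpha}$. For even $n$, changing at most $Cn^{1-\alpha}$ signs makes the two classes equal in size. Keeping one class then changes the empirical measure of each half-space by at most $Cn^{-\alpha}$.

Apply this $j$ times to $2^jn$ independent samples from an atomless probability measure, with $j$ large. By the uniform law of large numbers for half-spaces, we obtain $n$ equal atoms that approximate the measure within $Cn^{-\alpha}$ on all half-spaces.

For (i), normalize the hidden weight vectors in (A.3). Then $\mathfrak m$ becomes a measure on pairs $(v,t)$ with $\|v\|_1=1$, and $t$ has bounded density. Split it into $2^N$ parts according to the signs of $v$. Each part lies in an affine space of dimension $N$. On that part, the set in (A.3) is the half-space $\{v\cdot x>t\}$, where $x$ is a vertex of $X$ determined by the part and by $*$.

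Discard the parts of mass less than $\varepsilon$. Replace a part of mass $a\in[\varepsilon,2]$ by $n=\lfloor a/\varepsilon\rfloor$ atoms of mass $a/n\ge\varepsilon$. The error on half-spaces is at most $Can^{-\alpha}\le C\varepsilon^\alpha$.

To an atom $(v,t)$ assign the neuron with weights $\Lambda v$ and bias $-\Lambda t$. Smoothing shifts the endpoints of its $S$ by at most $\kappa N$. Thus, for fixed $\delta>0$ and $\Lambda\to\infty$, we have uniformly

$$\mathbf 1[v\cdot x>t+\delta]-o(1)\le h^*(X)\le\mathbf 1[v\cdot x>t-\delta]+o(1).$$

The $\mathfrak m$-measure of $\{|v\cdot x-t|\le\delta\}$ tends to zero with $\delta$, uniformly in $x$. This proves (i).

For (ii), rescale and use (i) with small $\varepsilon$ to approximate each $S_j$ within $\delta/2$ by $b_j+\sum_m a_{jm}H_m$, over a common first layer of $M$ neurons. Use the second-layer weights $\Lambda a_{jm}$ and biases $\Lambda b_j$. The shift caused by smoothing is at most $\kappa M$, so a large $\Lambda$ suffices. □

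We next introduce test functions. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi^{(N)}(0)=1$. Fix a smooth radial $\chi\ge0$ on $\mathbb R^N$, supported in $|x|<1/8$, with $\chi(0)=1$. For $0<\delta\le1/8$, take a maximal $\delta$-separated set of unit vectors $u$ with first coordinate at least $1/2$. Enumerate the pairs of such a $u$ and a $t\in\delta\mathbb Z\cap[-1/8,1/8]$ as $(u_j,t_j)$, $1\le j\le J$. Then $J\asymp\delta^{-N}$. Set

$$\theta_j(x)=\chi\big(x-(u_j\cdot x)u_j\big)\,\psi^{(N+1)}\Big(\frac{u_j\cdot x-t_j}{\delta}\Big).$$

The support of $\theta_j$ lies in $|x|<1/2$ and has volume at most $C\delta$. Moreover, $\theta_j$ is orthogonal to affine functions for the inner product $(\cdot,\cdot)$ of $L^2(K)$.

**Lemma A.3.** *Let $v$ be a unit vector with nonnegative first coordinate. Put $\vartheta_j=|u_j-v|$ and $B_j(s)=(\mathbf 1[v\cdot x>s],\theta_j)$. Then $|B_j|\le C\delta$, $\int B_j\,ds=0$, and $B_j(s)=0$ for $|s-t_j|>\delta+\vartheta_j$. For $R\ge1$ and $g\in L^2(K)$,*

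$$\sum_{\vartheta_j\ge R\delta}|B_j(s)|\le\frac{C\delta}{R},\qquad \sum_j(g,\theta_j)^2\le C\delta\|g\|_{L^2(K)}^2. \tag{A.4}$$

*Proof.* On the support of $\theta_j$ we have $|v\cdot x-t_j|\le\delta+\vartheta_j$. Together with orthogonality to affine functions, this gives the first three assertions.

The component of $u_j$ perpendicular to $v$ has length $|u_j-v||u_j+v|/2\ge\vartheta_j/4$. When $\vartheta_j\ge\delta$, integrate by parts $N+1$ times in that direction. If $p$ is bounded and $A$ has bounded derivatives up to order $N+1$, this gives

$$|(A(x)p(v\cdot x),\theta_j)|\le C\delta(1+\vartheta_j/\delta)^{-N-1}.$$

For $\vartheta_j<\delta$ the same bound is trivial. At most $C2^{qN}$ indices satisfy $\vartheta_j\le2^q\delta$ and $|s-t_j|\le2\delta+\vartheta_j$. Summing over dyadic ranges proves the first inequality in (A.4).

The same argument with $(v,s)=(u_i,t_i)$ gives $\sum_j|(\theta_i,\theta_j)|\le C\delta$. Hence the Gram matrix has norm at most $C\delta$, which proves the second inequality. □

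**Lemma A.4.** *If $\ell=1$, then $\Pi_2\ge c\mu^\alpha$.*

*Proof.* Let $P$ give mass $1/2$ to $K$ and spread the rest uniformly over the points of $K$. We will choose $R\ge1$ and $\delta$ with $R^{N+2}\delta\le1/8$.

For large $\Lambda$, the functions $f_j(x)=f(\Lambda(u_j\cdot x-t_j))$ satisfy $|(f_j,\theta_j)|\ge c_1\delta$, where $c_1>0$ depends only on $N$. Let $F$ be the network $J^{-1}\sum_j\epsilon_jf_j$ with random signs $\epsilon_j$, and let $g_0$ be its restriction to points. Then $F^R(K)\le1$. Whatever the other signs are, at least one value of $\epsilon_j$ gives $|(g_0,\theta_j)|\ge c_1\delta/J$. We can therefore fix signs for which this holds for at least $J/2$ indices.

On points, a network $G$ satisfying (A.2) has the form

$$g(x)=b+\sum_m w_{0m}p_m(v_m\cdot x),\qquad p_m(s)=f(\lambda_m(s-s_m)),\quad\lambda_m>0.$$

By reflection, each $v_m$ is a unit vector with nonnegative first coordinate. For an inactive neuron, $S_m(K)$ lies in $(-\infty,1]$ or in $[-1,\infty)$. Integrating (A.1) over an interval of length $1/2$ gives

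$$p_m'(s)\le4\omega_m\qquad(|s|\le1/2). \tag{A.5}$$

For an active neuron, unimodality gives $p_m'(s)\le1/|s-s_m|\le4\omega_m/|s-s_m|$.

Call $j$ *exceptional* if $|u_j-v_m|<R\delta$ and $|t_j-s_m|\le3R^{N+2}\delta$ for some active $m$. By Lemma A.1, at most $CR^{2N+1}/\mu$ indices are exceptional.

Fix $m$ and use Lemma A.3 with $v=v_m$. We have

$$(p_m(v_m\cdot x),\theta_j)=\int_{-1/2}^{1/2}p_m'(s)B_j(s)\,ds.$$

The absolute values for $\vartheta_j\ge R\delta$ sum to at most $C\omega_m\delta/R$.

For any other nonexceptional $j$, the function $B_j$ has mean zero and is supported in $I_j=[t_j-2R\delta,t_j+2R\delta]$. The integral is therefore at most $CR\delta^2\operatorname{Var}_{I_j}p_m'$ in absolute value. These $I_j$ overlap at most $CR^N$ times. They lie in a union of at most two intervals on which $p_m'\le4\omega_m/(R^{N+2}\delta)$. Since $p_m'$ is unimodal, their total contribution is again at most $C\omega_m\delta/R$. Summing over $m$ by Lemma A.1, we get

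$$\sum_{j\text{ nonexceptional}}|(g,\theta_j)|\le C\delta/R.$$

Choose $R$ so that this is at most $c_1\delta/16$. Then take $\delta=c_2\mu^{1/N}$, with $c_2$ so small that $R^{N+2}\delta\le1/8$ and at most $J/4$ indices are exceptional. These choices do not depend on $G$. By (A.4),

$$\frac{c_1\delta}{4}-\frac{c_1\delta}{16}\le\sum_j|(g_0-g,\theta_j)|\le C(J\delta)^{1/2}\|g_0-g\|_{L^2(K)}.$$

Thus $\Delta\ge c\delta^{(N+1)/2}\ge c\mu^\alpha$. □

We turn to two hidden layers. A *basic function* is the upper endpoint of a first-layer smoothing neuron, that is,

$$g(X)=f\Big(b+\sum_i w_ix_i^C+\sum_i\varphi(w_i)x_i^R\Big).$$

Let $G\in\mathcal N_2^\mu$ with $G^R(K)\le2$. By (4.2) and reflection,

$$G^U=b+\sum_i a_if(s_i),\qquad a_i\ge0, \tag{A.6}$$

where each $s_i$ is a constant plus a nonnegative combination of basic functions. Neuron $m$ supplies two terms, with arguments $s_m^U$ and $-s_m^L$ and with coefficients summing to $\varphi(w_{0m})$. For these terms put $\gamma_i=a_i\omega_m/2$. Then $\sum_i\gamma_i=G^R(K)$. From now on, let

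$$n=\lfloor48/\mu\rfloor.$$

At most $n$ terms come from active neurons, and we call these terms active.

A *row* consists of an even number of boxes $X_1,\dots,X_T$, with endpoints affine in the index, together with boxes $X^-,X^+\in\mathcal B$ such that $X^-\subset X_\tau\subset X^+$ for all $\tau$. The *alternation* of a function $g$ on the row is

$$A(g)=\frac1T\sum_{\tau=1}^T(-1)^\tau g(X_\tau).$$

Term $i$ *switches* on the row if $s_i(X^-)<-1$ and $s_i(X^+)>1$. Only active terms can switch.

**Lemma A.5.** *On every row, $A(G^U)\le16/T+\sum_{i\text{ switches}}\gamma_i$.*

*Proof.* The values of $f(s_i)$ lie in an interval of length $\omega_m$, so every term contributes at most $\gamma_i$.

Suppose that term $i$ does not switch, and extend the row to real $\tau\in[1,T]$. Each basic function is monotone in $\tau$. Hence $s_i=p+q$, where $p$ is nondecreasing in $\tau$, $q$ is nonincreasing in $\tau$, and both are nondecreasing under inclusion. If $s_i(X^+)\le1$, then (A.1) gives

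$$\Big|\frac{d}{d\tau}f(p+q)\Big|\le2f'\big(p+q(X^+)\big)|\dot p|+2f'\big(p(X^+)+q\big)|\dot q|.$$

Both arguments on the right are monotone in $\tau$ and stay in $[s_i(X^-),s_i(X^+)]$. So the variation of $f(s_i)$ along the row is at most $4\omega_m$. If $s_i(X^-)\ge-1$, use $X^-$ instead. The nonswitching terms thus have total variation at most $8G^R(K)\le16$, and their alternation is at most $16/T$. □

For $z=(y,r)\in\mathbb R^2\times\mathbb R$, put $\pi_v(z)=v\cdot y+r$. A *cut* of a finite set $Z\subset\mathbb R^3$ is a subset $\{z\in Z:\pi_v(z)>t\}$ with $\|v\|_1=1$. Let $\mathcal C(Z)$ be the convex cone generated by all real constants and the indicators of cuts. Call $Z$ *free* if $\mathcal C(Z)=\mathbb R^Z$.

If $\pi_v$ and $\pi_{-v}$ order $Z$ strictly and oppositely, then all initial and final segments are cuts, so $Z$ is free. By Farkas' lemma, $Z$ fails to be free exactly when it carries an *obstruction*: a nonzero $\nu:Z\to\mathbb R$ with total sum zero and nonnegative sum on every cut. Summation by parts then gives

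$$\sum_z\nu(z)p(\pi_v(z))\ge0\qquad(p\text{ nondecreasing},\ \|v\|_1=1). \tag{A.7}$$

**Lemma A.6.** *There are arbitrarily large finite sets $V\subset\mathbb R^3$, each with an obstruction $\nu$ and a number $\eta\in(0,1)$, such that*

(i) *every proper subset of $V$ is free;*

(ii) *$\pi_v$ is injective on $V$ for all but finitely many $v$ with $\|v\|_1=1$;*

(iii) *$\nu$ remains an obstruction when each point is moved by at most $2\eta$.*

*Proof.* Fix $k_0\ge2$ and $\varepsilon=1/(20k_0^2)$. We first construct an obstruction by a form of jittered sampling (see [15]). Let $q$ be large, $m=q^3$, and $\delta=\varepsilon/m$. In each of the circles about the origin with radii $r_j=1-j/m$, $0\le j<q$, inscribe a regular $2m$-gon. Rotate the polygons independently and uniformly, and give their vertices alternating signs. Distinct vertices are at least $1/m$ apart.

For a unit vector $u$, let $n_\pm(u,t)$ count the vertices of sign $\pm$ with $u\cdot y>t$. Both counts have the same mean $\Phi(t)$, and

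$$-\Phi'(t)=\frac m\pi\sum_{r_j>|t|}(r_j^2-t^2)^{-1/2}\ge\frac{mq}{5}\quad\text{for almost all }|t|<1.$$

To see the inequality, use all $q$ summands when $|t|\le1-q^{-2}$, and the summand $j=0$ otherwise.

Each count is a sum of $q$ independent variables with ranges of length at most one. By Hoeffding's inequality, it deviates from its mean by more than $\varepsilon q/10$ with probability at most $2e^{-\varepsilon^2q/50}$. For large $q$, we can therefore avoid such deviations on a $\delta$-net of directions and of thresholds in $[-2,2]$, which has $O(\delta^{-2})$ elements. Then, for all $u$ and $-1+5\delta\le t\le1$,

$$n_-(u,t)\le\Phi(t-2\delta)+\frac{\varepsilon q}{10}\le\Phi(t-3\delta)-\frac{\varepsilon q}{10}\le n_+(u,t-5\delta).$$

The inequality between the outer terms is trivial for all other $t$.

Lift the positive vertices to height $6\delta$ and leave the negative ones at height zero. Since $|v|\le\|v\|_1$, the signs form an obstruction, with $\delta$ to spare. They remain an obstruction on an open neighborhood of this labelled configuration. On a small such neighborhood, distinct points also satisfy

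$$|r-r'|<7\varepsilon|y-y'|. \tag{A.8}$$

In this neighborhood choose a configuration $Z$ with the largest number of cuts. Every cut survives small perturbations, so all nearby configurations have exactly the same cuts. Let $V$ be a minimal nonfree subset of $Z$, with an obstruction $\nu$. This gives (i) and (iii).

If $\pi_v(z-z')$ vanished for infinitely many $v$, it would vanish on a whole side of the square $\|v\|_1=1$. That forces $|y-y'|=\sqrt2\,|r-r'|$, contrary to (A.8). This gives (ii).

Finally, consider at most $k_0$ points of $Z$. A random unit vector $u$ satisfies $|u\cdot(y-y')|<|y-y'|/k_0^2$ with probability at most $k_0^{-2}$. Some $u$ therefore avoids this for all pairs. With $v=u/\|u\|_1$, (A.8) gives $|v\cdot(y-y')|>|r-r'|$. So $\pi_v$ and $\pi_{-v}$ order these points oppositely, and they form a free set. Hence $|V|>k_0$. □

For $N\ge2$ and $r\ge0$, let $X(y,r)=[y_1-r,y_1+r]\times[y_2-r,y_2+r]\times\{0\}^{N-2}$. The next lemma shows that small copies of the obstruction also constrain smoothing neurons.

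**Lemma A.7.** *For $V,\nu,\eta$ as above, there is $\lambda_0>0$ such that*

$$\sum_{z\in V}\nu(z)\,g\big(X(z_0+\lambda\tilde z)\big)\ge0$$

*for every basic function $g$, whenever $0<\lambda\le\lambda_0$, $|\tilde z-z|\le\eta$ for all $z\in V$, and the boxes belong to $\mathcal B$.*

*Proof.* Put $D=1+\max_V|z|$ and $\lambda_0=\eta^2/(4D^3)$. The values of $g$ have the form $f(b+\lambda\theta\pi_v(\tilde z))$, where

$$\theta=\varphi(w_1)+\varphi(w_2),\qquad v=(w_1,w_2)/\theta,\qquad 1-1/\theta\le\|v\|_1\le1.$$

If $\theta\ge D/\eta$, replacing $v$ by $v/\|v\|_1$ changes each $\pi_v(\tilde z)$ by at most $\eta$. Absorb this change into the heights of the points, and apply (A.7) and Lemma A.6(iii).

Suppose that $\theta<D/\eta$. Lowering each $\tilde z$ by $\eta\operatorname{sign}\nu(z)$ and applying (A.7) gives $\sum\nu(z)\pi_v(\tilde z)\ge\eta\|\nu\|_1$ for $\|v\|_1=1$. The left side is affine in $v$, so this also holds for $\|v\|_1\le1$. From $|f''|\le f'$ we get

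$$|f(b+x)-f(b)-f'(b)x|\le f'(b)x^2\qquad(|x|\le1).$$

Since $|\pi_v(\tilde z)|\le2D$, the sum is at least $f'(b)\lambda\theta\|\nu\|_1(\eta-4D^2\lambda\theta)\ge0$. □

**Lemma A.8.** *Let $N\ge2$, let $V$ be as in Lemma A.6, and put $k=|V|$. For every $q\ge1$ and even $T$, there are rows of length $T$, indexed by the words $\sigma\in V^q$, and a map $F\in\mathcal N_2$ with $F^R(K)\le1$, with the following properties.*

(i) *The alternation on each row satisfies $A_\sigma(F^U)\ge(1-1/k)^q-1/T$.*

(ii) *For every term $i$ of any network (A.6) and every word $\sigma'$ of length less than $q$, there is a letter $z$ such that $i$ switches on no row whose index begins with $\sigma'z$.*

*Proof.* Start with the row $Z_0=\{(\tau/T,0,0):1\le\tau\le T\}$, which is free. Attach to it the lower and upper *markers* $(0,0,-1)$ and $(0,0,1)$. Markers are carried along by the following maps but are not counted as points of the sets.

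Define $Z_j=V+\lambda_jZ_{j-1}$. Its rows are indexed by $V^j$, with the first letter $z$ naming the *cluster* $z+\lambda_jZ_{j-1}$. Choose $\lambda_j\in(0,1]$ so small that:

- the clusters are disjoint, and each lies with its markers within $\eta$ of its letter;
- every cut of $V$ lifts to a cut of $Z_j$ consisting of whole clusters;
- every cut of a cluster extends to a cut of $Z_j$ that splits no other cluster.

The last requirement can be met because each cut of $Z_{j-1}$ is realized by an open set of $v$, and hence by a $v$ for which $\pi_v$ is injective on $V$.

We claim that for each $\sigma^0\in V^j$ there is $s_{\sigma^0}\in\mathcal C(Z_j)$ with two properties. It equals $(-1)^\tau$ along every row whose index differs from $\sigma^0$ in all positions, and it is constant on each other row. For $j=0$ this follows from freeness.

For the induction step, write $\sigma^0=z^0\sigma^1$. On each cluster $z\ne z^0$, take a copy of $s_{\sigma^1}$ and extend it to a member of $\mathcal C(Z_j)$ that is constant on every other cluster. The sum of these extensions is correct up to one additive constant per cluster. Since $V\setminus\{z^0\}$ is free, a lifted member of $\mathcal C(V)$ cancels the constants on all clusters $z\ne z^0$. This proves the claim.

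Map $Z_q$ and its markers into $\mathcal B$ by $z\mapsto X((0,0,1/2)+\lambda z)$, with $\lambda\le\lambda_0$ small. The markers supply $X^-$ and $X^+$. For $\|v\|_1=1$, the upper endpoint of $v_1X_1+v_2X_2$ on $X(z)$ is $\pi_v(z)$. Using steep neurons, we can therefore approximate any member of $\mathcal C(Z_q)$ on these boxes by $S^U$ with $S\in\mathcal N_1$.

Take $\Lambda$ large, then $S^U_{\sigma^0}$ sufficiently close to $\Lambda s_{\sigma^0}$, and set

$$F=2k^{-q}\sum_{\sigma^0\in V^q}f(S_{\sigma^0}).$$

Then $F^R(K)\le1$. A given $\sigma$ differs in all positions from a fraction $(1-1/k)^q$ of the words $\sigma^0$. This proves (i).

If (ii) failed, then for each $z\in V$ the term would switch on a row whose index begins with $\sigma'z$. Choose the box $X^-$ of that row if $\nu(z)>0$, and $X^+$ otherwise. The $\nu$-weighted sum of $s_i$ over these boxes is negative, which contradicts Lemma A.7. □

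For each $i$ and $\sigma'$ we fix one letter as in (ii) and call it *forbidden* for $i$ after $\sigma'$.

The last lemma uses the doubling of variables familiar from mixed monotone systems [16]. Put $\zeta^U(X)=(x^U,-x^L)$ and $\zeta^L(X)=(x^L,-x^U)$. Let $\mathcal Z\subset\mathbb R^{2N}$ be the compact set of all these vectors, ordered coordinatewise.

**Lemma A.9.** *For admissible $F$, the formula $\hat F(\zeta^*(X))=F^*(X)$ defines a continuous nondecreasing function on $\mathcal Z$. For each $\varepsilon>0$, there is $\delta\in(0,1/2)$ such that, for $\zeta,\zeta'\in\mathcal Z$,*

$$\zeta\ge\zeta'-3\delta\mathbf 1\quad\Longrightarrow\quad\hat F(\zeta)>\hat F(\zeta')-\varepsilon. \tag{A.9}$$

*Proof.* A comparison between two vectors of the same type is an inclusion of boxes. If $\zeta^L(X)\le\zeta^U(Y)$, then $X$ and $Y$ share a point $x$, and $F^L(X)\le F(x)\le F^U(Y)$. If $\zeta^U(X)\le\zeta^L(Y)$, then $X$ and $Y$ are the same point. Thus $\hat F$ is well defined and nondecreasing. It is continuous on each of the two closed pieces of $\mathcal Z$, and (A.9) follows by compactness. □

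We can now prove Theorem 5.1.

*Proof of* (a). Apply Lemma A.2(i) with $\varepsilon=\mu$. The output weights are at least $\mu$, so smoothing leaves the output sum unchanged and $\Pi_\infty\le C\mu^\alpha$. Lemma A.4 gives the matching lower bound. □

*Proof of* (b). For the upper bound, assume $F^L(K)=0$ and take $\delta$ from (A.9) with $\varepsilon=\mu$. For $1\le j\le2/\mu$, define

$$r_j(t)=\min\big(\{2\}\cup\{\zeta_1:\hat F(\zeta)\ge j\mu,\ \zeta_2\le t\}\big),\qquad s_j(\zeta)=\zeta_1+\delta-\frac1\delta\int_{\zeta_2}^{\zeta_2+\delta}r_j(t)\,dt.$$

Since $r_j$ is nonincreasing, $s_j\ge\delta$ wherever $\hat F\ge j\mu$. If $s_j(\zeta)>-\delta$, then $r_j(\zeta_2+\delta)<\zeta_1+2\delta<2$, and (A.9) gives $\hat F(\zeta)>(j-1)\mu$.

The function $s_j$ is a sum of continuous nondecreasing functions of $\zeta_1$ and of $\zeta_2$. Each is a uniform limit of constants plus nonnegative combinations of steep logistic steps. So some $S_j\in\mathcal N_1$ satisfies $|S_j^*(X)-s_j(\zeta^*(X))|\le\delta/2$. Apply Lemma A.2(ii) and give every neuron the output weight $\mu$. When $i\mu\le F^*(X)<(i+1)\mu$, the endpoints $h_j^*$ are arbitrarily close to $1$ for $j\le i$ and to $0$ for $j\ge i+2$. Hence $\Pi_\infty\le\mu$.

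For the lower bound, put $k=2n$ and consider the $k$ rows

$$X_{j,\tau}=\Big[-\frac jk,\frac{j-1}k\Big]+\frac{\tau}{k(T+1)},\qquad X_j^-=\frac{j-1}{k}K,\qquad X_j^+=\frac jkK.$$

On row $j$, the numbers $x^U$ and $-x^L$ move in opposite directions inside $((j-1)/k,j/k)$. Thresholds in that interval give all initial and final segments of row $j$ and split no other row. As in Lemma A.8, we obtain $F=(2/k)\sum_jf(S_j)$ with $F^R(K)\le1$ and alternation at least $1/k-1/T$ on every row.

Let $P$ give mass $1/2$ to $K$ and spread the rest uniformly over the $X_{j,\tau}$. Since $X_j^+=X_{j+1}^-$, each term of $G$ switches on at most one row. At least half of the rows therefore have no switching term, and on these $A(F^U-G^U)\ge1/k-17/T$ by Lemma A.5. The average of $|A(F^U-G^U)|$ over all rows is at most $2\Delta$. Letting $T\to\infty$ gives $\Pi_2\ge1/(4k)\ge\mu/384$. □

*Proof of* (c). *The uniform price.* Apply Lemma A.8 with $q=n$, and suppose that $\|F-G\|_\infty\le1$. Then $G^R(K)\le2$, so $G$ has at most $n$ active terms. Build a word by choosing at step $i$ the letter forbidden for the $i$th active term, and complete it arbitrarily. No term switches on the resulting row. Lemma A.5 gives

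$$\|F-G\|_\infty\ge(1-1/k)^n-17/T.$$

Since $k$ and $T$ can be arbitrarily large, $\Pi_\infty=1$.

*The mean-square lower bound.* Apply Lemma A.8 with $q=k\ge n$, and put $p=(1-1/k)^k$. Let $P$ give mass $1/2$ to $K$ and spread the rest uniformly over the boxes $X_\tau$ of all rows.

Add dummy terms, with arbitrary forbidden letters, so that the active terms are numbered $1,\dots,n$. By (A.2), we may increase their $\gamma_i$ until $\sum_{i\le n}\gamma_i=1+2\Delta$. Let $Y(\sigma)$ be the sum of those $\gamma_i$, $i\le n$, for which $\sigma$ never takes a letter forbidden for $i$. For a uniformly random word, Lemmas A.5 and A.8 give

$$\mathbb E(p-Y)_+\le2\Delta+17/T. \tag{A.10}$$

We show that the left side is smallest when different terms always forbid different letters. Number the letters $1,\dots,k$. Let $\xi_i^{(j)}$ indicate that letter $i$ is absent from a uniformly random word of length $j$, and put

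$$\Psi_j(I)=\mathbb E\Big(p-\sum_{i\in I}\gamma_i\xi_i^{(j)}\Big)_+,\qquad I\subset\{1,\dots,n\}.$$

A convex function on $[0,\infty)$ that vanishes at zero is superadditive. Hence, for $I'\subset I$,

$$\Psi_j(I\setminus I')-\Psi_j(I)\ge\sum_{i\in I'}\big(\Psi_j(I\setminus\{i\})-\Psi_j(I)\big).$$

Suppose that $I$ is the set of terms surviving a given prefix. The sets $I_z$ of those that next forbid $z$ partition $I$, so

$$\frac1k\sum_z\Psi_j(I\setminus I_z)\ge\Psi_j(I)+\frac1k\sum_{i\in I}\big(\Psi_j(I\setminus\{i\})-\Psi_j(I)\big)=\Psi_{j+1}(I).$$

Induction on the number of remaining letters gives $\mathbb E(p-Y)_+\ge\Psi_k(\{1,\dots,n\})$. Since $\mathbb E\xi_i^{(k)}=p$ and $\sum\gamma_i=1+2\Delta$, it follows that

$$\mathbb E(p-Y)_+\ge\frac12\,\mathbb E\Big|\sum_{i\le n}\gamma_i\big(\xi_i^{(k)}-p\big)\Big|-2\Delta. \tag{A.11}$$

Any $r$ specified letters are all absent with probability $(1-r/k)^k$, which tends to $e^{-r}$. So, as $k\to\infty$ with $n$ fixed, the joint law of the $\xi_i^{(k)}$ tends to that of independent Bernoulli variables with mean $1/e$. For these, the centered sum $\Sigma$ in (A.11) satisfies

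$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge c\Big(\sum\gamma_i^2\Big)^{1/2}\ge cn^{-1/2}.$$

The expectations converge uniformly over $\sum\gamma_i\le2$, so $k$ can be chosen independently of $G$. Then (A.10) and (A.11) give $4\Delta+17/T\ge cn^{-1/2}$. Taking $T$ large proves $\Pi_2\ge c\mu^{1/2}$.

*The mean-square upper bound.* We use Maurey's sampling argument [17]. Let $a\le2$ be the mass of $\mathfrak m$ in (A.3). If $a<\mu$, a constant suffices. Otherwise, draw $M=\lfloor a/\mu\rfloor$ independent pairs $(m_j,t_j)$ from $\mathfrak m/a$. The sum

$$F^L(K)+\frac aM\sum_{j=1}^M\mathbf 1\big[s_{m_j}^*(X)>t_j\big]$$

has mean $F^*(X)$ and variance at most $a^2/(4M)\le\mu$. Almost surely, the ties $s^*_{m_j}(X)=t_j$ have $P$-measure zero. Choose such a sample for which the squared $L^2(P)$ errors of the two endpoints total at most $2\mu$. Since $a/M\ge\mu$, Lemma A.2(ii) and bounded convergence give $\Pi_2\le\sqrt{2\mu}$. □

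*Proof of* (d). Uniform limits of admissible maps are admissible. Conversely, let $F$ be admissible, with $F^L(K)=0$ after a translation. Fix $\varepsilon>0$, take $\delta$ from (A.9), and choose a finite $\delta$-net $\mathcal P\subset\mathcal Z$ for the maximum norm. Below, $\Lambda\to\infty$, and all estimates are uniform in $X$ and $*$. Weights that are not mentioned are zero.

For $p\in\mathcal P$ and $i\le2N$, take a first-layer neuron with a single nonzero weight $\pm\Lambda'$, such that

$$s^*=\Lambda'\big(\zeta_i^*(X)-p_i+2\delta\big)+O(1).$$

Follow it by a chain of $\ell-3$ neurons, each with $s^*=\Lambda'(h^*-1/2)+O(1)$, where $H$ is its predecessor. The $O(1)$ terms come from smoothing and are bounded independently of $\Lambda'$. Choose $\Lambda'$ so large that the output $H_{p,i}$ of the chain satisfies

$$h_{p,i}^*\ge1-1/\Lambda\ \text{ if }\zeta_i^*\ge p_i-\delta,\qquad h_{p,i}^*\le1/\Lambda\ \text{ if }\zeta_i^*\le p_i-3\delta.$$

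Layer $\ell-1$ has one neuron for each $p$, with

$$s_p^*=-\Lambda+3\Lambda\sum_i(h_{p,i}^*-1)+O(1).$$

We always have $h_p^*=O(e^{-\Lambda})$. If $\zeta^*\ge p-\delta\mathbf 1$, then $h_p^*\ge e^{-\Lambda-O(1)}$. Unless $\zeta^*\ge p-3\delta\mathbf 1$, we have $h_p^*=O(e^{-4\Lambda})$.

All radii in this layer are $O(e^{-\Lambda})$, so smoothing has a vanishing effect on the next layer. Fix $b$ so large that $a=\varepsilon/(1-f(b))\ge\mu$. For $1\le j\le\lceil F^U(K)/\varepsilon\rceil$, take a neuron in layer $\ell$ with

$$s_j^*=b+e^{2\Lambda}\sum_{p:\,\hat F(p)\ge j\varepsilon}h_p^*+O(e^{-\Lambda}).$$

We always have $s_j^*\ge b-o(1)$. By (A.9), $s_j^*\to\infty$ when $F^*(X)\ge(j+1)\varepsilon$, and $s_j^*\to b$ when $F^*(X)\le(j-1)\varepsilon$.

Set $G=\sum_ja\,(H_j-f(b))$. Smoothing does not affect this sum, since $a\ge\mu$. Each endpoint of each summand lies in $[-o(1),\varepsilon]$. It tends to $\varepsilon$ in the first case above and to $0$ in the second. Therefore $\|F-G\|_\infty\le2\varepsilon+o(1)$, which proves (d). □
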